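\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{as}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bep}{\overline{ep}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The minimal extinction probability of continuous-time controlled branching processes with several types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
This paper studies continuous-time controlled branching processes (CBPs) with finitely many types and actions, where one action applies to the whole population and all large populations admit the same actions. We assume that offspring means are finite and that no line of descent can be kept alive with certainty. The minimal extinction probability is shown to be the unique solution of the optimality equation under a condition at infinity. Its exponential decay rate is the support function of the largest convex set solving a reduced optimality equation, and that equation gives a stationary policy attaining the rate. This extends a theorem of Li and Li for one type. For irreducible CBPs, the rate is positive exactly when the maximal growth exponent of the mean matrices is positive. If second moments are also finite, the error in the exponent is at most of the order of the square root of the population size. This order cannot be lowered, as is shown by a critical CBP that can survive under feedback but dies out under every open-loop policy.

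\vskip 0.15in
\noindent{\bf Key Words.} Multi-type controlled branching processes; Minimal extinction probability; Optimality equation; Invariant convex set; Policy iteration.

\vskip 0.15in
\noindent{\bf Mathematics Subject Classification.} 60J80, 90C40, 93E20

\section{Introduction}

This paper studies the minimal extinction probability $ep^*_i$ of a continuous-time controlled branching process (CBP) with $d$ types, started from a population $i\in\mathbb Z_+^d$. The controller observes the population and selects one action, such as a treatment or an environment, which sets the branching mechanisms of all types together.

Our starting point is the work of Li and Li \cite{LL24}. They show that an optimal stationary policy exists for hitting problems with countable states and finite action sets, and they point out that the optimality equation (OE) may have several solutions. Their main result on CBPs \cite[Theorem 4.2]{LL24} removes this difficulty for $d=1$. Suppose that the action set is constant from population size $m$ on and that all death rates are positive. Let $\rho_*$ be the least nonnegative root of $\min_aB(a;v)=0$, where $B(a;\cdot)$ is the generating function under action $a$. Then $ep_i^*=\rho_*^{i-m}ep_m^*$ for $i\ge m$, a single action $a_*$ is optimal above $m$, and the OE becomes a finite system with a unique solution. The argument uses the fact that a one-type population must pass through every smaller size in order to die out.

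For several types, the problem has been solved when each particle receives its own action. The optimal probabilities then factorize over the particles, and Etessami, Stewart and Yannakakis \cite{ESY20} approximate them in polynomial time. When the rates are prescribed functions of time, particles are again independent, and an extinction criterion is given in \cite{DHKP18}. A common action chosen by feedback destroys this independence. The corresponding problem for the mean, which is to maximize the growth of a switched positive linear system, is treated in \cite{CGG14,MW14}. In another direction, solvency games \cite{BKSV08,GLMOW26} have one coordinate and larger downward jumps, and their optimal policies need not be eventually constant or even periodic. We know of no earlier determination of the decay rate of $ep^*$ for several types under a common action.

We assume finite means and that no line of descent can be kept alive with certainty (Assumptions \ref{as1} and \ref{as2}). Under these conditions we prove the following for every $d$.
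\begin{itemize}
\item The OE has exactly one $[0,1]$-valued solution that tends to zero with the number of particles of viable types, and this solution is $ep^*$ (Theorem \ref{th31}).
\item The root $\rho_*$ is replaced by a compact convex set $P_*\subset\R_+^d$, the largest solution of a reduced optimality equation (ROE). With $W(i)=\max_{p\in P_*}\ip pi$,
\[
e^{-W(i)-o(|i|)}\le ep_i^*\le Ce^{-W(i)}.
\]
The upper bound is achieved by an action $a_*(i)$ that depends only on the proportions of the types (Theorem \ref{th41}).
\item For an irreducible CBP, the decay is exponential if and only if the maximal growth exponent $\lambda_*$ of the mean matrices is positive, and extinction is certain if $\lambda_*<0$. If second moments are also finite, $o(|i|)$ improves to $C\sqrt{|i|}$ (Theorem \ref{th42}).
\item In an example with two types and two actions, feedback has a strictly better exponential rate than every open-loop policy when $\lambda_*>0$. At $\lambda_*=0$, all open-loop policies lead to extinction, while $-\log ep_i^*$ is of exact order $\sqrt{|i|}$ for large $|i|$ (Theorem \ref{th43}).
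\end{itemize}
In contrast with $d=1$, we do not obtain an exact finite system when $d\ge2$. We give a truncated policy iteration with an error bound instead. We also give no general criterion for survival at $\lambda_*=0$, and we do not claim that $\sqrt{|i|}$ is the best error when $\lambda_*>0$.

Several tools are borrowed. Lemmas \ref{le31} and \ref{le32} belong to negative dynamic programming \cite{S66}. Describing the exponent of a controlled rare event by a first-order Hamilton--Jacobi equation, as the ROE does, is familiar from risk-sensitive control \cite{ADS03}. Our lower bound uses Moreau's regularization \cite{M65}, with a balance of errors like that in vanishing viscosity estimates \cite{CL84}. For $\lambda_*\le0$ we use the extremal norms of positive systems \cite{MW14}, and the critical example uses a Lyapunov function in the manner of Lamperti \cite{L60}.

Section 2 sets up the problem, and Section 3 proves uniqueness for the OE. Section 4 presents the ROE, the example and the algorithm. Theorems \ref{th41}--\ref{th43} are proved in Section 5.

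\section{The optimization problem and standing conditions}

Write $|x|=\sum_k|x_k|$, let $e_1,\dots,e_d$ be the unit vectors, and put $\one=\sum_ke_k$. Inequalities between vectors are coordinatewise. The model has the following components.
\begin{itemize}
\item The state space is $S=\mathbb Z_+^d$, and the target set is $\{0\}$.
\item The action space $A$ is finite. The admissible sets $A(i)\subset A$ are nonempty, and there are $m\ge1$ and $\bar A\subset A$ such that $A(i)=\bar A$ for $|i|\ge m$.
\item Under action $a$, each particle of type $k$ is replaced by the population $e_k+\xi\in S$ at rate $b_k(\xi|a)$, where $\xi\ne0$. Thus $q(j|i,a)=\sum_ki_kb_k(j-i|a)$ for $j\ne i$.
\end{itemize}
We put $q_i(a)=\sum_{j\ne i}q(j|i,a)$ and
\[
L_au(i)=\sum_{j\ne i}q(j|i,a)[u(j)-u(i)].
\]

\begin{as}\label{as1}
$\sum_\xi|\xi|\,b_k(\xi|a)<\infty$ for all $k$ and all $a\in A$.
\end{as}

\begin{as}\label{as2}
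The types can be numbered so that, for each $k$ and each $a\in A$, there is $\xi(k,a)$ with $b_k(\xi(k,a)|a)>0$ such that the population $e_k+\xi(k,a)$ contains only types smaller than $k$. This population may be empty.
\end{as}

Both assumptions are in force throughout. Let $b_{\min}$ be the least of the rates $b_k(\xi(k,a)|a)$, and let $b_{\max}=\max_{k,a}\sum_\xi b_k(\xi|a)$. The letters $c,C$ denote positive constants that may change from line to line.

A policy $\pi$ selects at each time $t$ a probability $\pi_t$ on $A(X(t-))$, measurably in $t$ and the past. The process $X$ then jumps at the rates $\sum_a\pi_t(a)q(j|i,a)$. This class contains the randomized Markov policies of \cite{LL24} and the set $F$ of deterministic stationary policies. When $m=1$, a policy is \emph{open-loop} if $\pi_t$ depends on $t$ alone. There is no explosion, since $|X|$ is dominated by a pure birth branching process with finite mean. With $\tau_0$ the hitting time of $0$, set
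\[
ep_i^\pi=\PP_i^\pi(\tau_0<\infty),\qquad ep_i^*=\inf_\pi ep_i^\pi .
\]
A policy is optimal if it attains the infimum for all $i$. The \emph{homogeneous model} is the one with $A(i)=\bar A$ for all $i$. Its minimal extinction probability is denoted by $\bep$.

\begin{rem}
For $d=1$, Assumption \ref{as1} follows from the drift condition of \cite{LL24}, and Assumption \ref{as2} is the case $m_*=m+1$ of that paper.

In the homogeneous model with $A=\bar A$, Assumption \ref{as2} holds if and only if $ep_i^*>0$ for all $i$. So it is necessary there for the lower bounds below. One direction is Lemma \ref{le33}. For the other, suppose that the assumption fails, and number types successively for as long as possible. A nonempty set $I$ of types remains. Each $k\in I$ has an action under which every replacement of a type $k$ particle contains a type in $I$. By using the action of a type in $I$ that is currently present, the controller avoids extinction.
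\end{rem}

Let $(Y_n)$ be the jump chain of $X$, absorbed at $0$, and let $\tilde p(j|i,a)=q(j|i,a)/q_i(a)$ for $j\neq i$, with $\tilde p(i|i,a)=0$. Integrating over the holding time shows that every policy has the following property:
\begin{equation}\label{mix}
\begin{gathered}
\text{given the past }\mathcal F_n\text{ and }Y_n=i\ne0,\text{ the law of }Y_{n+1}\\
\text{is a convex combination of the }\tilde p(\cdot|i,a),\ a\in A(i).
\end{gathered}
\end{equation}
The property persists if the particles carry inherited colours which the policy may observe.

For $p\in\R_+^d$ define the vector $H(a;p)$ and the matrix $M(a)$ by
\[
H_k(a;p)=\sum_\xi b_k(\xi|a)\big(1-e^{-\ip p\xi}\big),\qquad M(a)_{kl}=\sum_\xi b_k(\xi|a)\xi_l .
\]
The function $H(a;\cdot)$ is continuous, and
\begin{equation}\label{exp}
L_ae^{-\ip p\cdot}(i)=-e^{-\ip pi}\ip i{H(a;p)}.
\end{equation}
The CBP is \emph{irreducible} if the graph with an edge $k\to l$ whenever $M(a)_{kl}>0$ for some $a\in\bar A$ is strongly connected. The individual matrices $M(a)$ may be reducible.

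\section{On the uniqueness of the solution to the optimality equation}

Define the operator $T$ by $(Tx)_0=1$ and
\[
(Tx)_i=\min_{a\in A(i)}\sum_j\tilde p(j|i,a)x_j,\qquad i\ne0 .
\]
The OE is $x=Tx$. Let $h^n=T^n1_{\{0\}}$. We prepare for the uniqueness theorem with three lemmas. The first two are standard; compare \cite{S66} and \cite[Theorem 3.1]{LL24}.

\begin{lem}\label{le31}
\begin{description}
\item[(i)] $h^n\uparrow ep^*$. Also $h_i^n=0$ for $|i|>n$, and $L_ah^n(i)\ge0$ for all $i$ and $a\in A(i)$.
\item[(ii)] $ep^*$ solves the OE and is the least $x\ge0$ with $Tx\le x$. Every $f^*\in F$ attaining the minima in $Tep^*$ is optimal.
\item[(iii)] A chain with property \eqref{mix} started from $i$ reaches $0$ with probability at least $ep_i^*$. Almost surely, either it reaches $0$ or $ep^*(Y_n)\to0$.
\end{description}
\end{lem}

\begin{proof}
Since $T$ is monotone and $h^0\le h^1$, the $h^n$ increase to a limit $h$. As $A$ is finite, $h=Th$. The inequality $h^n\le Th^n$ gives $L_ah^n\ge0$. A jump lowers $|i|$ by at most one, so $h^n_i=0$ for $|i|>n$.

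By \eqref{mix} and induction on $n$, we have $\PP(Y_{l+n}=0|\mathcal F_l)\ge h^n(Y_l)$. Hence
\begin{equation}\label{levy}
\PP(\tau_0<\infty|\mathcal F_l)\ge h(Y_l),
\end{equation}
and in particular $ep^*\ge h$. If $x\ge0$, $Tx\le x$, and $f$ attains the minima in $Tx$, then $x(Y_n)$ is a supermartingale under $f$. Therefore $ep^f\le x$. The choice $x=h$ gives $ep^*=h$, and (i) and (ii) follow. Part (iii) follows from \eqref{levy} and L\'evy's zero-one law.
\end{proof}

\begin{lem}\label{le32}
Let $0\in K\subset S$, and let $u\ge0$ be bounded.
\begin{description}
\item[(i)] If $u\ge ep^*$ on $K$ and $\min_{a\in A(i)}L_au(i)\le0$ off $K$, then $u\ge ep^*$.
\item[(ii)] Suppose that $u\le ep^*$ on $K$ and $\min_{a\in A(i)}L_au(i)\ge0$ off $K$. Suppose also that $u$ tends to zero along every sequence of states along which $ep^*$ does. Then $u\le ep^*$.
\end{description}
\end{lem}

\begin{proof}
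In (i), the function $x=\min(u,ep^*)$ satisfies $Tx\le x$, so Lemma \ref{le31}(ii) applies. In (ii), use $f^*$ and stop the chain when it enters $K$. Then $(u-ep^*)(Y_n)$ is a bounded submartingale. Its limit is nonpositive if $K$ is entered, and is zero otherwise by Lemma \ref{le31}(iii).
\end{proof}

\begin{lem}\label{le33}
\begin{description}
\item[(i)] There is a strictly positive vector $\bar p$ with $H_k(a;\bar p)<0$ for all $k$ and $a\in A$.
\item[(ii)] $ep_i^*>0$ for all $i$. Under every policy, almost surely either $\tau_0<\infty$ or $|Y_n|\to\infty$.
\item[(iii)] $c\,\bep_i\le ep_i^*\le C\,\bep_i$ for all $i$.
\item[(iv)] $\bep_i\,\bep_j\le\bep_{i+j}\le\bep_i$ for all $i,j$.
\end{description}
\end{lem}

\begin{proof}
(i) We have $H_k(a;p)\le b_{\max}-b_{\min}\exp\{p_k-\ip p{e_k+\xi(k,a)}\}$. The inner product involves only $p_1,\dots,p_{k-1}$. So it suffices to choose $\bar p_1,\bar p_2,\dots$ large, in this order.

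(ii) Suppose that $Z=\{i:ep_i^*=0\}$ is nonempty. Let $i$ maximize $u=e^{-\ip{\bar p}\cdot}$ over $Z$. By the OE, there is $a\in A(i)$ under which all jumps from $i$ stay in $Z$. Then $L_au(i)\le0$, contrary to (i) and \eqref{exp}. The second assertion now follows from Lemma \ref{le31}(iii). Both assertions also apply to the homogeneous model.

(iii) Take $K=\{i:|i|<m\}$, and let $\bar h^n$ be the iterates $h^n$ of the homogeneous model. Apply Lemma \ref{le32}(i) to $\bep/\min_K\bep$. Apply Lemma \ref{le32}(ii) to $\bar h^n\min_Kep^*$, and let $n\to\infty$.

(iv) In the homogeneous model, colour the populations $i$ and $j$ differently and let $X',X''$ be their descendants. Let $\bar f\in F$ be optimal. Under the action $\bar f(X')$, the sum $X'+X''$ dies out with probability at most $\bep_i$. Its jump chain satisfies \eqref{mix}, so $\bep_{i+j}\le\bep_i$.

Now use the action $\bar f(X'+X'')$. Only one colour changes at a jump, and $L_a\bar h^n\ge0$ for every $a\in\bar A$. Hence $\bar h^n(X')\bar h^n(X'')$ is a bounded submartingale along the jumps. By (ii), it converges to the indicator of extinction of the sum. Thus $\bar h_i^n\bar h_j^n\le\bep_{i+j}$, and we let $n\to\infty$.
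\end{proof}

Call the types in $J=\{k:\bep_{e_k}<1\}$ \emph{viable}, and write $|i|_J=\sum_{k\in J}i_k$.

\begin{thm}\label{th31}
The minimal extinction probability $ep^*$ is the unique solution of
\begin{equation}\label{OE}
x=Tx,\qquad 0\le x\le1,\qquad x_i\to0\ \text{ as }\ |i|_J\to\infty .
\end{equation}
Consequently, $f\in F$ is optimal if and only if $ep^f$ solves \eqref{OE}. If $J=\emptyset$, the last condition is void and $ep^*\equiv1$. If the CBP is irreducible, $J$ is either empty or the set of all types.
\end{thm}

\begin{proof}
We first check the condition at infinity. Fix $k\in J$ and $\varepsilon>0$. In the homogeneous model, an optimal policy survives from $e_k$ with positive probability. By Lemma \ref{le31}(iii), a state $j$ with $\bep_j<\varepsilon$ can be reached from $e_k$.

During the time interval $[0,1]$ use the uniform distribution on $\bar A$. This gives an ordinary branching process in which every jump allowed by some action in $\bar A$ is possible. Hence $\kappa:=\PP_{e_k}(X(1)=j)>0$. By independence of the particles, $\PP_i(X(1)\ge j)\ge1-(1-\kappa)^{i_k}$. Switching to an optimal policy at time $1$ and using Lemma \ref{le33}(iv), we obtain
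\[
\bep_i\le(1-\kappa)^{i_k}+\varepsilon .
\]
By Lemma \ref{le33}(iii), $ep_i^*\to0$ as $|i|_J\to\infty$. So $ep^*$ solves \eqref{OE}.

Let $x$ be any solution. Then $x\ge ep^*$ by Lemma \ref{le31}(ii). By Lemma \ref{le33}(iii) and (iv),
\[
ep_i^*\ge c\prod_{k\in J}(\bep_{e_k})^{i_k}.
\]
Thus $ep^*$ tends to zero along a sequence only if $|i|_J\to\infty$ along it. Lemma \ref{le32}(ii), with $K=\{0\}$, gives $x\le ep^*$. If $J=\emptyset$, the constant $1$ is a solution, so it equals $ep^*$.

Finally, let $k\notin J$. The OE of the homogeneous model gives $\bep_{e_k+\xi}=1$ whenever $b_k(\xi|a)>0$ for some $a\in\bar A$. By Lemma \ref{le33}(iv), no type present in $e_k+\xi$ is viable. This proves the last assertion.
\end{proof}

\begin{rem}
Let $d=1$, and extend a solution of the finite system (OE-1) of \cite{LL24} by $x_i=\rho_*^{i-m}x_m$ for $i>m$. The extension solves the OE because $\min_{a\in\bar A}B(a;\rho_*)=0$. It vanishes at infinity if $\rho_*<1$, while $J=\emptyset$ if $\rho_*=1$. So Theorem \ref{th31} contains the uniqueness in \cite[Theorem 4.2(i)]{LL24}.

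In case (ii) of that theorem, $ep_i^*=0$ exactly for $i\ge m_*$. Uniqueness then follows from Lemmas \ref{le31} and \ref{le32}, whose proofs need $q_i(a)>0$ for $i\neq0$ but not Assumption \ref{as2}.
\end{rem}

\section{Large populations}

\subsection{The uniqueness of the reduced optimality equation}

Let $\mathscr P$ be the family of nonempty compact convex sets $P\subset\R_+^d$ such that $p\in P$ and $0\le p'\le p$ imply $p'\in P$. Call $P$ \emph{solid} if it contains a strictly positive vector. For $x\in\R_+^d$ put
\[
W_P(x)=\max_{p\in P}\ip px,\qquad P[x]=\{p\in P:\ip px=W_P(x)\}.
\]
By separation, $P=\{p\ge0:\ip px\le W_P(x)\text{ for all }x\ge0\}$. The \emph{reduced optimality equation} (ROE), whose unknown is $P\in\mathscr P$, is
\begin{equation}\label{ROE}
\max_{a\in\bar A}\ \max_{p\in P[x]}\ \ip x{H(a;p)}=0\qquad\text{for all }x\in\R_+^d .
\end{equation}
For $d=1$ and $P=[0,-\log v]$, it reads $\min_{a\in\bar A}B(a;v)=0$. Its largest solution is then $[0,-\log\rho_*]$.

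To construct the largest solution in general, consider the branching process with constant action $a\in\bar A$ and put
\[
\Lambda_t^a(p)_k=-\log\E^a_{e_k}e^{-\ip p{X(t)}},\qquad p\in\R_+^d .
\]
We use the following standard facts \cite[Chapter V]{AN72}. The maps $\Lambda_t^a$ form a semigroup of order-preserving maps of $\R_+^d$. The curve $t\mapsto\Lambda_t^a(p)$ solves the backward equation $\dot p=H(a;p)$. Finally, $\Lambda_t^a(p)=e^{tM(a)}p+o(|p|)$ as $p\to0$.

\begin{defn}
A \emph{trap} is a solid $P\in\mathscr P$ such that $\Lambda_t^a(P)\subset P$ for all $a\in\bar A$ and $t\ge0$. The intersection of all traps is denoted by $P_*$, and $W=W_{P_*}$.
\end{defn}

By Lemma \ref{le33}(i), $\Lambda_t^a(\bar p)\le\bar p$ for small $t$. By monotonicity and the semigroup property, the box $\{0\le p\le\bar p\}$ is a trap. A finite intersection of traps is a trap. The set $P_*$ belongs to $\mathscr P$ and is invariant under all $\Lambda_t^a$, but it need not be solid.

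The next theorem is our main result. It needs neither irreducibility nor second moments.

\begin{thm}\label{th41}
Let Assumptions \ref{as1} and \ref{as2} hold.
\begin{description}
\item[(i)] $P_*$ solves the ROE. Every solution is contained in $P_*$, and every solid solution equals $P_*$.
\item[(ii)] For $i\ne0$, let $a_*(i)$ attain the outer maximum in \eqref{ROE} with $P=P_*$ and $x=i/|i|$. Let $F_m(a_*)=\{f\in F:f(i)=a_*(i)\text{ for }|i|\ge m\}$. Then for every $f\in F_m(a_*)$,
\begin{equation}\label{main}
e^{-W(i)-o(|i|)}\le ep_i^*\le ep_i^f\le Ce^{-W(i)} .
\end{equation}
Here $o(|i|)$ is uniform in the direction of $i$, and one may take $C=1$ when $m=1$.
\end{description}
\end{thm}

The proof is in Part A of the Appendix.

Let $\Sigma_t$ be the set of products $e^{t_1M(a_1)}\cdots e^{t_nM(a_n)}$ with $a_l\in\bar A$, $t_l\ge0$ and $\sum_lt_l=t$. These matrices are nonnegative. The \emph{maximal growth exponent}
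\[
\lambda_*=\lim_{t\to\infty}\frac1t\log\sup_{\Phi\in\Sigma_t}\|\Phi\|
\]
exists by submultiplicativity.

\begin{thm}\label{th42}
Let Assumptions \ref{as1} and \ref{as2} hold, and let the CBP be irreducible.
\begin{description}
\item[(i)] If $\lambda_*>0$, then $P_*$ is solid. It is the unique solid solution of the ROE, and $ep_i^*\le Ce^{-c|i|}$.
\item[(ii)] If $\lambda_*\le0$, then $P_*=\{0\}$. If $\lambda_*<0$, then $ep^*\equiv1$.
\item[(iii)] If $\sum_\xi|\xi|^2b_k(\xi|a)<\infty$ for all $k$ and all $a\in\bar A$, then
\[
e^{-W(i)-C\sqrt{|i|}}\le ep_i^*\le Ce^{-W(i)},\qquad i\in S .
\]
\end{description}
\end{thm}

The proof is in Part B of the Appendix.

\subsection{An example with two types}

Let $d=2$, $m=1$, $A=\bar A=\{1,2\}$ and $\beta\ge1$. Under action $k$, a particle of type $k$ dies at rate $1$, produces a new particle of type $1$ at rate $\beta$, and produces a new particle of type $2$ at rate $\beta$. A particle of the other type dies at rate $\beta$ and does not reproduce. This CBP is irreducible, has bounded jumps, and satisfies both assumptions.

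\begin{thm}\label{th43}
In this model $\lambda_*=\beta-1$, and the following hold.
\begin{description}
\item[(i)] The least extinction probability over open-loop policies is $\beta^{-\max(i_1,i_2)}$.
\item[(ii)] If $\beta>1$, then $ep^*_{(n,n)}=r^{-n}e^{O(\sqrt n)}$. Here $r>\beta$ is the larger root of
\[
\chi(\rho)=4\beta(\rho+\beta)(\rho+1)-(1+3\beta)^2\rho .
\]
For instance, $r=(25+\sqrt{113})/16$ when $\beta=2$.
\item[(iii)] If $\beta=1$, then every open-loop policy leads to extinction almost surely, whereas
\[
e^{-C\sqrt{|i|}}\le ep_i^*\le Ce^{-c\sqrt{|i|}} .
\]
In particular, $\sqrt{|i|}$ cannot be replaced by $o(\sqrt{|i|})$ in Theorem \ref{th42}(iii).
\end{description}
\end{thm}

The proof is in Part C of the Appendix. Part (iii) has no analogue for one type, where $\lambda_*=0$ forces $\rho_*=1$ and hence $ep^*\equiv1$.

\subsection{Truncated policy iteration algorithm}

We now apply ordinary policy iteration on $S_n=\{i:1\le|i|\le n\}$. For $f\in F$ put
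\[
\tilde P_n^f=(\tilde p(j|i,f(i)))_{i,j\in S_n},\qquad \tilde p_n^f=(\tilde p(0|i,f(i)))_{i\in S_n}.
\]

\begin{alg}\label{alg}
Fix $n\ge1$, choose $f_0\in F$, and set $l=0$.
\begin{description}
\item[(1)] (Evaluation) Compute $x^l=(I-\tilde P_n^{f_l})^{-1}\tilde p_n^{f_l}$. Extend it by $x_0^l=1$ and $x_j^l=0$ for $|j|>n$.
\item[(2)] (Improvement) At each $i\in S_n$ with $(Tx^l)_i<x_i^l$, let $f_{l+1}(i)$ attain the minimum in $(Tx^l)_i$. Elsewhere put $f_{l+1}(i)=f_l(i)$.
\item[(3)] If $f_{l+1}=f_l$, return $x^{(n)}=x^l$ and $f^{(n)}=f_l$. Otherwise increase $l$ by one and go to (1).
\end{description}
\end{alg}

\begin{thm}\label{th44}
Algorithm \ref{alg} stops after finitely many iterations, and
\[
0\le ep_i^*-x_i^{(n)}\le Ce^{-wn}\quad(i\in S),\qquad w=\min_{x\ge0,\,|x|=1}W(x),
\]
with $C$ independent of $n$. Here $w>0$ if and only if $P_*$ is solid. In all cases $x^{(n)}\to ep^*$ pointwise, and for each $i\ne0$ the action $f^{(n)}(i)$ attains the minimum in $(Tep^*)_i$ for all large $n$.
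\end{thm}

\begin{proof}
By Lemma \ref{le33}(ii), the chain leaves $S_n$ almost surely. Hence $(I-\tilde P_n^f)^{-1}=\sum_{l\ge0}(\tilde P_n^f)^l$. It follows that $x^{l+1}\le x^l$, with strict inequality wherever the action was changed. There are finitely many choices of actions on $S_n$, so the algorithm stops. At that point $x^{(n)}=Tx^{(n)}$ on $S_n$.

Take $K=S\setminus S_n$ in Lemma \ref{le32}. This gives
\[
x^{(n)}\le ep^*\le x^{(n)}+\sup_{|j|>n}ep_j^*,
\]
and \eqref{main} bounds the supremum. By convexity, $P_*$ is solid exactly when all $W(e_k)$ are positive, which is equivalent to $w>0$. Induction gives $h^l\le x^{(n)}$ for $l\le n$, so $x^{(n)}\to ep^*$. The last assertion follows from dominated convergence and the finiteness of $A(i)$.
\end{proof}

\section{Appendix}

All lower bounds come from one lemma. Put $H^1=H$ and $H^0(a;p)=M(a)p$.

\begin{lem}\label{key}
Let $\sigma\in\{0,1\}$, and let $P\in\mathscr P$ be solid. Suppose that
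\begin{equation}\label{tan}
\ip y{H^\sigma(a;p)}\le0\qquad\text{for all }a\in\bar A,\ y\in\R_+^d,\ p\in P[y].
\end{equation}
Then $ep_i^*\ge\exp\{-\sigma W_P(i)-o(|i|)\}$. Under the second moment condition of Theorem \ref{th42}(iii), $o(|i|)$ can be replaced by $C\sqrt{|i|}$.
\end{lem}

\begin{proof}
Write $V=W_P$. Since $P$ is solid, $V(x)\ge c_0|x|$ on $\R_+^d$ for some $c_0>0$. Constants depend only on the model and on $P$.

\emph{Step 1: smoothing.} For $s\ge1$ put
\[
V_s(x)=\max_{p\in P}\Big\{\ip px-\frac s2\ip pp\Big\}.
\]
The maximizer $p_s(x)$ is the Euclidean projection of $x/s$ onto $P$. Let $x\ge0$ and $p=p_s(x)$. Since $\min(p,x/s)\in P$, we have $p\le x/s$. Together with the variational inequality of the projection, this gives
\begin{equation}\label{normal}
y:=x-sp\ge0,\qquad p\in P[y].
\end{equation}
Also, since $P$ is bounded and contains $0$,
\begin{equation}\label{size}
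0\le V_s(x)\le V(x)\le V_s(x)+Cs,\qquad \ip px\ge V_s(x)\ge c_0|x|-Cs .
\end{equation}
The projection is bounded and Lipschitz. Hence, for every vector $v$,
\begin{equation}\label{taylor}
0\le V_s(x+v)-V_s(x)-\ip pv\le\ip{p_s(x+v)-p}v\le C\min(|v|,|v|^2/s).
\end{equation}
Put
\[
\omega(s)=\max_{k,\,a\in\bar A}\sum_\xi b_k(\xi|a)\min(|\xi|,|\xi|^2/s).
\]
Then $\omega(s)\to0$ by Assumption \ref{as1}, and $\omega(s)=O(1/s)$ if second moments are finite.

\emph{Step 2: a uniform gain.} Let $\varphi_\theta(z)=\int_0^ze^{-\theta t}dt$. This function is concave in $z$, and
\[
H_k^\sigma(a;p)=\sum_\xi b_k(\xi|a)\varphi_\sigma(\ip p\xi).
\]
For $0\le\theta\le2$ and all real $z$,
\begin{equation}\label{gain}
-\partial_\theta\varphi_\theta(z)=\int_0^zte^{-\theta t}dt\ge\tfrac1{15}\min(z^2,1).
\end{equation}
Let $\gamma=b_{\min}/(2b_{\max})\le1/2$ and $\Gamma=\operatorname{diag}(\gamma,\gamma^2,\dots,\gamma^d)$. Writing $z=\ip p\xi$, define
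\begin{align*}
G_k(a,p)&=\tfrac1{15}\sum_\xi b_k(\xi|a)\min(z^2,1),\\
N_k(a,p,\theta)&=\sum_\xi b_k(\xi|a)\big[e^{-\theta z}\ip p{\Gamma\xi}-\gamma^k\varphi_\sigma(z)\big].
\end{align*}
In these sums $z\ge-p_k\ge-C$. By dominated convergence, $G$ and $N$ are continuous in $(p,\theta)\in P\times[0,2]$.

Suppose that $G_k(a,p)=0$. Then $z=0$ for every $\xi$ with $b_k(\xi|a)>0$, so
\[
N_k=\sum_\xi b_k(\xi|a)\big[\ip p{\Gamma(e_k+\xi)}-\gamma^kp_k\big].
\]
Each inner product here is nonnegative. For $\xi=\xi(k,a)$, only types smaller than $k$ occur in $e_k+\xi$, and so
\[
\ip p{\Gamma(e_k+\xi)}\ge\gamma^{k-1}\ip p{e_k+\xi}=\gamma^{k-1}p_k .
\]
It follows that $N_k\ge\gamma^{k-1}(b_{\min}-\gamma b_{\max})p_k\ge cp_k$.

Consider the compact set of $(a,p,\theta,x)$ with $a\in\bar A$, $p\in P$, $\theta\in[0,2]$, $x\ge0$, $|x|=1$ and $\ip px\ge c_0/4$. On this set $\ip xG\ge0$, and $\ip xN>0$ wherever $\ip xG=0$. Therefore $\ip x{G+\eta N}$ has a positive minimum $c_1$ for some small $\eta\in(0,1]$. By homogeneity,
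\begin{equation}\label{coer}
\ip x{G+\eta N}\ge c_1|x|\qquad\text{whenever }x\ge0\text{ and }\ip px\ge c_0|x|/4 .
\end{equation}

\emph{Step 3: a subsolution.} Let $n\ge m$ be large, $s=\sqrt n$ and $\delta\in(0,1]$. Put
\[
\theta=\sigma+\delta,\qquad D=I-\delta\eta\Gamma,\qquad u(i)=\exp\{-\theta V_s(Di)\}.
\]
The diagonal entries of $D$ lie in $[1/2,1]$. By \eqref{size}, $u$ is bounded and vanishes at infinity.

Fix $i$ with $|i|>n$ and $a\in\bar A$. Let $p=p_s(Di)$ and $z=\ip p\xi$. By \eqref{taylor},
\[
V_s(D(i+\xi))-V_s(Di)=z-\delta\eta\ip p{\Gamma\xi}+R,\qquad 0\le R\le C\min(|\xi|,|\xi|^2/s).
\]
Consequently,
\[
-\frac{L_au(i)}{\theta u(i)}=\sum_ki_k\sum_\xi b_k(\xi|a)\,\varphi_\theta\big(z-\delta\eta\ip p{\Gamma\xi}+R\big).
\]
By concavity and \eqref{gain}, the value of $\varphi_\theta$ in this sum is at most
\begin{align*}
&\varphi_\sigma(z)-\tfrac\delta{15}\min(z^2,1)-\delta\eta e^{-\theta z}\ip p{\Gamma\xi}+CR\\
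&\quad=(1-\delta\eta\gamma^k)\varphi_\sigma(z)
-\delta\Big[\tfrac1{15}\min(z^2,1)+\eta\big(e^{-\theta z}\ip p{\Gamma\xi}-\gamma^k\varphi_\sigma(z)\big)\Big]+CR .
\end{align*}
Summing, we get
\[
-\frac{L_au(i)}{\theta u(i)}\le\ip{Di}{H^\sigma(a;p)}-\delta\ip i{G+\eta N}+C|i|\omega(s).
\]
By \eqref{normal} and \eqref{tan}, the first term on the right is at most $s\ip p{H^\sigma(a;p)}\le Cs$. By \eqref{size}, for large $n$,
\[
\ip pi\ge\ip p{Di}\ge c_0|i|/2-Cs\ge c_0|i|/4 .
\]
So \eqref{coer} applies. With a constant $C_1$ independent of $n$ and $\delta$, we obtain
\[
-\frac{L_au(i)}{\theta u(i)}\le|i|\Big(C_1\big(n^{-1/2}+\omega(\sqrt n)\big)-c_1\delta\Big).
\]
Choose $\delta=\delta_n:=(C_1/c_1)\big(n^{-1/2}+\omega(\sqrt n)\big)$, which is at most $1$ for large $n$. Then $L_au(i)\ge0$ for all $|i|>n$ and all $a\in\bar A$.

\emph{Step 4: doubling.} Put
\[
\Delta(n)=\max_{|i|\le n}\{-\log ep_i^*-\sigma V(i)\}.
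\]
This is finite by Lemma \ref{le33}(ii), and it is nondecreasing in $n$. By \eqref{size},
\begin{equation}\label{close}
|\theta V_s(Di)-\sigma V(i)|\le C(s+\delta_n|i|)\le C_2n\delta_n\qquad\text{for }|i|\le2n .
\end{equation}
Hence $ep^*\ge e^{-\Delta(n)-C_2n\delta_n}u$ on $K=\{i:|i|\le n\}$. By Step 3 and Lemma \ref{le32}(ii), this inequality holds on all of $S$. Using \eqref{close} again gives
\[
\Delta(2n)\le\Delta(n)+2C_2n\delta_n
\]
for all large $n$. We have $n\delta_n=o(n)$, and $n\delta_n=O(\sqrt n)$ if second moments are finite. Summing along successive doublings yields $\Delta(n)=o(n)$ and $\Delta(n)=O(\sqrt n)$, respectively.
\end{proof}

\subsection*{A. Proof of Theorem \ref{th41}}

\emph{The set $P_*$ solves the ROE.} Suppose that $P\in\mathscr P$ is invariant under all $\Lambda_t^a$, and let $p\in P[y]$. Then $\ip y{\Lambda_t^a(p)-p}\le0$. Dividing by $t$ and letting $t\downarrow0$ gives \eqref{tan} with $\sigma=1$. This applies to $P_*$ and to every trap. In particular, the left side of \eqref{ROE} is nonpositive for $P_*$.

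Suppose that it is negative at some $x\ge0$. Since $H(a;0)=0$, we have $0\notin P_*[x]$, and so $W(x)>0$. For a trap $P$ and $0<w<W(x)$, consider the compact set
\[
\Big\{p\in P:\ \ip px\ge w,\ \max_{a\in\bar A}\ip x{H(a;p)}\ge0\Big\}.
\]
These sets form a downward directed family. A point common to all of them would lie in $P_*[x]$, which our supposition excludes. Hence one of the sets is empty.

For the corresponding $P$ and $w$, the function $\ip\cdot x$ strictly decreases along every flow at all points of $P$ where its value is at least $w$. Therefore $\{p\in P:\ip px\le w\}$ is invariant. This set belongs to $\mathscr P$ because $x\ge0$, and it is solid because $w>0$. It is thus a trap that misses $P_*[x]$, which is a contradiction.

\emph{The upper bound.} Let $P$ be any solution of the ROE, and put $u=e^{-W_P}$. For $|i|\ge m$, let $(f(i),p)$ attain the maximum in \eqref{ROE} at $x=i$, or equivalently at $x=i/|i|$. Define $f$ arbitrarily at the other states. Since $u\le e^{-\ip p\cdot}$, with equality at $i$, formula \eqref{exp} gives
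\[
L_{f(i)}u(i)\le-u(i)\ip i{H(f(i);p)}=0 .
\]
So under $f$, the process $u(Y_n)$ stopped on entering $\{j:|j|<m\}$ is a nonnegative supermartingale. Extinction requires entering this set. Hence
\begin{equation}\label{upper}
ep_i^*\le ep_i^f\le Ce^{-W_P(i)},\qquad C=\max_{|j|<m}e^{W_P(j)} .
\end{equation}
For $P=P_*$, this is the upper bound in \eqref{main}.

\emph{The lower bound.} Fix $\varepsilon>0$. Traps are compact and closed under finite intersections. So some trap $P$ lies in the open $\varepsilon$-neighbourhood of $P_*$, and then $W_P(i)\le W(i)+\varepsilon|i|$. Lemma \ref{key} with $\sigma=1$ gives
\[
ep_i^*\ge\exp\{-W(i)-\varepsilon|i|-o(|i|)\}.
\]
As $\varepsilon$ is arbitrary, (ii) is proved.

\emph{Maximality and uniqueness.} Let $P$ solve the ROE. By \eqref{upper} and the lower bound, $W_P(i)\le W(i)+o(|i|)$. By homogeneity and continuity, $W_P\le W$ on $\R_+^d$. Hence $P\subset P_*$.

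If $P$ is solid, Lemma \ref{key} applies to it, because the ROE implies \eqref{tan} with $\sigma=1$. Together with the upper bound in \eqref{main}, this gives $W\le W_P$ in the same way. Hence $P=P_*$. \qed

\subsection*{B. Proof of Theorem \ref{th42}}

Let $\Sigma=\bigcup_{t\ge0}\Sigma_t$. By irreducibility, the matrix $U=\big(\prod_{a\in\bar A}e^{M(a)}\big)^d\in\Sigma$ has positive entries. If $\Sigma$ is unbounded, some $\Psi=U\Phi U$ with $\Phi\in\Sigma$ has all entries at least $3$. The powers of $\Psi$ then show that $\lambda_*>0$. Conversely, $\lambda_*>0$ makes $\Sigma$ unbounded.

\emph{The case $\lambda_*>0$.} Write $\Psi=e^{t_1M(a_1)}\cdots e^{t_nM(a_n)}$, and put $\Lambda=\Lambda_{t_1}^{a_1}\circ\dots\circ\Lambda_{t_n}^{a_n}$. Since $\Lambda(p)=\Psi p+o(|p|)$, there is $\varepsilon_0>0$ such that
\[
\Lambda(\varepsilon\one)\ge2\varepsilon\one\qquad\text{for }0<\varepsilon\le\varepsilon_0 .
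\]
Every trap contains $\varepsilon\one$ for some $\varepsilon>0$. By repeated doubling, it contains $\varepsilon_0\one$. Hence $P_*$ is itself a trap, and $W(i)\ge\varepsilon_0|i|$. Theorem \ref{th41} now gives (i). Lemma \ref{key}, with $P=P_*$ and $\sigma=1$, gives (iii) in this case.

\emph{The case $\lambda_*\le0$.} Now $\Sigma$ is bounded and contains the identity. Hence
\[
P=\{p\ge0:\Phi p\le\one\text{ for all }\Phi\in\Sigma\}
\]
is a solid member of $\mathscr P$. It is invariant under every $e^{tM(a)}$, so \eqref{tan} holds with $\sigma=0$. Lemma \ref{key} gives $ep_i^*\ge e^{-o(|i|)}$. By \eqref{main}, $W\equiv0$, that is, $P_*=\{0\}$. With finite second moments, the same lemma gives (iii).

\emph{The case $\lambda_*<0$.} Fix $0<\kappa<-\lambda_*$, and put
\[
P=\{p\ge0:e^{\kappa t}\Phi p\le\one\text{ for all }t\ge0,\ \Phi\in\Sigma_t\}.
\]
This is a solid member of $\mathscr P$, invariant under every $e^{t(M(a)+\kappa I)}$. So $\ip y{M(a)p}\le-\kappa\ip yp$ for $p\in P[y]$. Form $V_s$ from this $P$ as in Step 1 of Lemma \ref{key}. With $p=p_s(i)$, relations \eqref{normal}--\eqref{taylor} give, for $a\in\bar A$,
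\[
L_aV_s(i)\le\ip i{M(a)p}+C|i|\omega(s)\le-\kappa c_0|i|+Cs+C|i|\omega(s).
\]
For a large fixed $s$, the right side is negative outside a finite set $K\supset\{j:|j|<m\}$. Under an optimal $f^*\in F$, the process $V_s(Y_n)$ stopped on entering $K$ is then a nonnegative supermartingale, so it converges. Since $V_s(i)\to\infty$ as $|i|\to\infty$, the chain almost surely does not tend to infinity without entering $K$. This holds from every initial state. By the Markov property, $\PP_i^{f^*}(|Y_n|\to\infty)=0$. Lemma \ref{le33}(ii) gives $ep^*\equiv1$. \qed

\subsection*{C. Proof of Theorem \ref{th43}}

We have $M(1)=\left(\begin{smallmatrix}\beta-1&\beta\\0&-\beta\end{smallmatrix}\right)$, and $M(2)$ is obtained by exchanging the types. All column sums are at most $\beta-1$, and $(e^{tM(1)})_{11}=e^{(\beta-1)t}$. Hence $\lambda_*=\beta-1$.

(i) Under the constant action $k$, the type $k$ particles form a linear birth and death process. Once they have died out, so do the others. The extinction probability is therefore $\beta^{-i_k}$.

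Conversely, let $\pi$ be open-loop, and fix $\mu\in(0,1/\beta)$. The process is a time-inhomogeneous branching process. Hence
\[
\E_i^\pi\Big(\frac{1+\mu}2\Big)^{|X(t)|}=v_1(t)^{i_1}v_2(t)^{i_2},
\]
where $v(s)\in[0,1]^2$, $0\le s\le t$, solves the backward equation with $v_1(0)=v_2(0)=(1+\mu)/2$. At time $s$, the vector field of this equation is the $\pi_{t-s}$-average of the fields of the two actions. For action $1$ the field is
\[
\dot v_1=1-v_1+\beta v_1(v_1+v_2-2),\qquad \dot v_2=\beta(1-v_2).
\]
Thus action $k$ gives $\dot v_1+\dot v_2=\beta(1-v_k)(1+1/\beta-v_1-v_2)$. It follows that $v_1+v_2\ge1+\mu$ throughout. Hence $v_1v_2\ge v_1+v_2-1\ge\mu$, and the expectation above is at least $\mu^{\max(i_1,i_2)}$. By Lemma \ref{le33}(ii), the expectation tends to $ep_i^\pi$ as $t\to\infty$. Letting $\mu\uparrow1/\beta$ proves (i).

(ii) On the line $p_1+p_2=\log\rho$, with $s=p_2$,
\[
H_1(1;p)+H_2(1;p)=g_\rho(s):=1+3\beta-(\rho+\beta)e^{-s}-\beta(1+1/\rho)e^s .
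\]
This function is strictly concave. Its maximum is attained at the point $s_0$ given by
\[
e^{2s_0}=\frac{\rho(\rho+\beta)}{\beta(\rho+1)},
\]
and the maximum has the sign of $-\chi(\rho)$. Since $\chi(\beta)=-\beta(\beta-1)^2<0$, we have $r>\beta$. Moreover, $\chi<0$ on $[\beta,r)$ and $\chi\ge0$ on $[r,\infty)$. So $p_1+p_2$ cannot increase along the flow of action $1$ where $p_1+p_2\ge\log r$. By symmetry the same holds for action $2$. Hence $\{p\ge0:p_1+p_2\le\log r\}$ is a trap.

Define $\rho$ by $\log\rho=W(1,1)$. The trap gives $\rho\le r$, while (i) and \eqref{main} give $\rho\ge\beta$. Suppose that $\rho<r$. Then $g_\rho(s_0)>0$ and $0<s_0<\frac12\log\rho$.

The set $P_*$ is symmetric under exchanging the types. So the second coordinates of the points of $P_*[(1,1)]$ form an interval $I$ containing $\frac12\log\rho$. By the ROE and symmetry, $\max_Ig_\rho=0$. Hence $s_0\notin I$, and $I\subset(s_0,\infty)$. There is thus a point $p\in P_*[(1,1)]$ with $p_2>0$, $g_\rho(p_2)=0$ and $g_\rho'(p_2)<0$.

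Along $\Lambda_t^1(p)$, the sum of the coordinates has derivative zero at $t=0$. Its second derivative there is
\[
g_\rho'(p_2)H_2(1;p)=g_\rho'(p_2)\,\beta(1-e^{p_2})>0 .
\]
So the flow leaves $P_*$, contrary to invariance. Therefore $\rho=r$, and Theorem \ref{th42}(iii) gives (ii).

(iii) The assertion on open-loop policies follows from (i), and the lower bound follows from Theorem \ref{th42}. For the upper bound, choose the action $k$ of a most numerous type, and write $L$ for the resulting generator. For $i\ne0$ put
\[
n=\max(i_1,i_2),\qquad y=|i_1-i_2|,\qquad N=|i|=2n-y,\qquad Q=y^2+N .
\]
The four possible jumps are as follows.
\[
\begin{array}{l|ccc}
\text{event}&\text{rate}&\text{change of }N&\text{change of }Q\\ \hline
\text{death of type }k&n&-1&-2y\\
\text{birth of type }k&n&+1&2y+2\\
\text{birth of the other type}&n&+1&-2y+2\\
\text{death of the other type}&n-y&-1&2y
\end{array}
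\]
Hence $LN=y$ and $LQ=4n-2y^2$. The sum of the squared changes of $Q$, weighted by their rates, is at most $n(16y^2+8)$.

We use the inequality $\sqrt{1+t}\ge1+t/2-t^2/2$ for $t\ge-1$, together with $2n\ge Q-y^2$, $n\le Q$ and $y\le\sqrt Q$. These give
\[
L\sqrt Q\ge\frac{2n-y^2}{\sqrt Q}-\frac{n(8y^2+4)}{Q^{3/2}}\ge\sqrt Q-\frac{10y^2+4}{\sqrt Q}\ge\sqrt N-10y-4 .
\]
So $Z=10N+\sqrt Q$ satisfies $LZ\ge\sqrt N-4$ and $10N\le Z\le12N$. The jumps of $Z$ are at most $12$ in absolute value, because $\sqrt Q$ is the Euclidean norm of $(y,\sqrt N)$. The total jump rate is at most $3N$.

Put $u=e^{-\varepsilon\sqrt Z}$. The second derivative of $z\mapsto e^{-\varepsilon\sqrt z}$ is asymptotic to $\varepsilon^2e^{-\varepsilon\sqrt z}/(4z)$. By Taylor's formula, as $N\to\infty$,
\[
\frac{Lu}u\le-\frac{\varepsilon(\sqrt N-4)}{2\sqrt{12N}}+\frac{3N\cdot144}2\cdot\frac{\varepsilon^2}{40N}(1+o(1))
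=-\frac\varepsilon{2\sqrt{12}}+\frac{27}5\varepsilon^2+o(1).
\]
For $\varepsilon=1/50$, this is negative outside a finite set $K\ni0$. Lemma \ref{le32}(i), applied to $u/\min_Ku$, gives $ep_i^*\le Ce^{-\varepsilon\sqrt{10|i|}}$. \qed

\begin{thebibliography}{99}

\bibitem{ADS03} R. Atar, P. Dupuis and A. Shwartz, An escape-time criterion for queueing networks: asymptotic risk-sensitive control via differential games, \emph{Math. Oper. Res.} 28 (2003), 801--835.

\bibitem{AN72} K. B. Athreya and P. E. Ney, \emph{Branching Processes}, Springer, 1972.

\bibitem{BKSV08} N. Berger, N. Kapur, L. Schulman and V. Vazirani, Solvency games, \emph{FSTTCS 2008}, LIPIcs 2, 61--72.

\bibitem{CGG14} V. Calvez, P. Gabriel and S. Gaubert, Non-linear eigenvalue problems arising from growth maximization of positive linear dynamical systems, arXiv:1404.1868 (2014).

\bibitem{CL84} M. G. Crandall and P.-L. Lions, Two approximations of solutions of Hamilton--Jacobi equations, \emph{Math. Comp.} 43 (1984), 1--19.

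\bibitem{DHKP18} D. Dolgopyat, P. Hebbar, L. Koralov and M. Perlman, Multi-type branching processes with time dependent branching rates, arXiv:1810.10470 (2018).

\bibitem{ESY20} K. Etessami, A. Stewart and M. Yannakakis, Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations, \emph{Math. Oper. Res.} 45 (2020), 34--62; arXiv:1202.4798.

\bibitem{GLMOW26} Q. Guilmant, F. Luca, R. Mayr, J. Ouaknine and J. Worrell, On periodic and aperiodic optimal strategies in solvency games, arXiv:2609.19438 (2026).

\bibitem{L60} J. Lamperti, Criteria for the recurrence or transience of stochastic process. I, \emph{J. Math. Anal. Appl.} 1 (1960), 314--330.

\bibitem{LL24} Y. Li and J. Li, The minimal hitting probability of continuous-time controlled Markov systems with countable states, arXiv:2408.03645 (2024).

\bibitem{MW14} O. Mason and F. Wirth, Extremal norms for positive linear inclusions, \emph{Linear Algebra Appl.} 444 (2014), 100--113; arXiv:1306.3814.

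\bibitem{M65} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien, \emph{Bull. Soc. Math. France} 93 (1965), 273--299.

\bibitem{S66} R. E. Strauch, Negative dynamic programming, \emph{Ann. Math. Statist.} 37 (1966), 871--890.

\end{thebibliography}
\end{document}
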